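\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm, amsmath, amssymb}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Str}{Str}
\DeclareMathOperator{\Tree}{Tree}
\DeclareMathOperator{\Shape}{Shape}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}

\title{Tree trace reconstruction with unknown topology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study trace reconstruction of an arbitrary ordered tree whose topology and binary labels are both hidden, given the number of nodes $n$ and the deletion probability $q$. In the Tree Edit Distance model we reduce this problem to reconstructing a string of length $3n$ at deletion probability $q^{1/3}$. By recent results on strings, quasipolynomially many traces and quasipolynomial time then suffice for every fixed rational $q<1$. In the All-Or-Nothing model, Brailovskaya and R\'acz showed that $\exp(\cO(kd))$ traces suffice for a known topology of depth $d$ and maximum degree $k$. We remove both the knowledge of the topology and the dependence on the degree: for fixed $q$ and a known depth bound $d$, every tree can be reconstructed from $\exp\bigl(d\,e^{\cO(\sqrt{\log n\log\log n})}\bigr)$ traces. The factor $d$ is necessary, and the other factor cannot be replaced by $e^{o(\sqrt{\log n})}$. Under a known constant degree bound, the sample complexity is $(1-q)^{-d}$ up to a factor polynomial in $n$. The All-Or-Nothing bounds concern samples, not running time.
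\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{trace} of a binary string is the subsequence that remains after each bit is deleted independently with probability $q$. The trace reconstruction problem~\cite{BKKM} asks how many independent traces determine a worst-case string of length $n$. For fixed $q$, complex analytic methods gave the upper bounds $\exp(\cO(n^{1/3}))$~\cite{DOS,NP} and $\exp(\widetilde{\cO}(n^{1/5}))$~\cite{Chase}. In 2026, Burudgunte, Valiant, and Wang~\cite{BVW} proved a quasipolynomial bound. Preprints by OpenAI then lowered it to $\exp(\widetilde{\cO}(\log^3 n))$~\cite{OAIanchor}, attained the same bound for the running time~\cite{OAItime}, and proved a lower bound of $n^{\Omega(\log\log n)}$~\cite{OAIlower}.

Davies, R\'acz, and Rashtchian~\cite{DRR} extended the problem to labeled trees. They treated complete $k$-ary trees and spiders (see also~\cite{SY}). Brailovskaya and R\'acz~\cite{BR} used multivariate generating functions to handle wider classes of trees and introduced a new deletion model. All of these works give the topology to the learner and ask only for the labels. Here we allow every topology and give none of it to the learner.

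Let $X$ be a rooted tree with $n$ non-root nodes. Each of these nodes has a binary label, and siblings are ordered from left to right. To generate a trace, mark each non-root node independently with probability $q\in(0,1)$ and apply one of the following rules.
\begin{itemize}
\item \textbf{Tree Edit Distance (TED) model}~\cite{DRR}. Every marked node is removed, and its children, in their order, are put in its place under its parent.
\item \textbf{All-Or-Nothing (AON) model}~\cite{BR}. Every marked node is removed together with all of its descendants.
\end{itemize}
The learner knows $n$, $q$, and the model. To \emph{reconstruct} $X$ is to output both its topology and its labels. ``With high probability'' means with probability tending to $1$ as $n\to\infty$, uniformly over $X$.

In the TED model, Maranzatto~\cite{Mar} showed that the labels of a tree of known topology are no harder to learn than a string. That paper also reduces string reconstruction to learning a topology, and it learns the topology of ``fuzzy'' trees, in which every sibling group consisting only of leaves is large. Our first result removes this restriction. Let $\Str(n,q)$ be the least number of traces from which every $n$-bit string can be reconstructed with probability at least $2/3$. Define $\Tree(n,q)$ and $\Shape(n,q)$ in the same way for labeled and unlabeled trees of unknown topology in the TED model.

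\begin{theorem}\label{thm:ted}
For all $n\ge2$ and $q\in(0,1)$,
\[
\Str(n,q)\le \Tree(n,q)\le \Str(3n,q^{1/3}),\qquad
\Str(n-1,q)\le \Shape(n,q)\le \Str(2n,q^{1/2}).
\]
\end{theorem}

The proof is a short exact simulation, so it transfers algorithms as well. Combined with~\cite{OAItime,OAIlower}, it gives the following.

\begin{corollary}\label{cor:ted}
Fix a rational $q\in(0,1)$. In the TED model, every tree with $n$ non-root nodes can be reconstructed with high probability using $\exp(\cO((\log n)^3(\log\log n)^6))$ traces and time. In the worst case $n^{\Omega(\log\log n)}$ traces are necessary, even for unlabeled trees.
\end{corollary}

The AON model takes more work. The general bound for it in the literature is~\cite[Theorem~4]{BR}. The \emph{degree} of a node is its number of children.

\begin{theorem}[\cite{BR}]\label{thm:BR}
In the AON model, the labels of a tree of known topology, with depth $d$ and maximum degree $k$, can be recovered with high probability from $\exp(Ckd)$ traces, where $C$ depends only on $q$.
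\end{theorem}

Since $k$ can be of order $n$, this bound is exponential in $n$ even at depth two. Our main result for the AON model replaces $k$ by $n^{o(1)}$, for every tree and without knowledge of the topology.

\begin{theorem}\label{thm:aon}
There is an absolute constant $C$ such that the following holds for $n\ge3$ and $q\in(0,1)$. In the AON model, given an upper bound $d$ on the depth, every tree with $n$ non-root nodes can be reconstructed with probability at least $1-2^{-n}$ from
\[
\exp\left(\frac{d\,\Lambda}{1-q}\right)\ \text{traces,}\qquad\text{where}\quad
\Lambda=\min\left\{e^{C\sqrt{\log n\log\log n}},\ (\log n)^{Cd}\right\}.
\]
\end{theorem}

In particular, for fixed $q$ and bounded depth, quasipolynomially many traces suffice. When the degrees are small we also find the correct base of the exponential in $d$.

\begin{theorem}\label{thm:deg}
In the AON model, given upper bounds $d$ on the depth and $k\ge2$ on the degrees, every tree with $n\ge2$ non-root nodes can be reconstructed with probability at least $1-2^{-n}$ from $(1-q)^{-d}\exp(Ck\log_k n)$ traces, where $C$ depends only on $q$.
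\end{theorem}

Theorems~\ref{thm:aon} and~\ref{thm:deg} make no claim about running time. Two lower bounds show how much room they leave.

\begin{proposition}\label{prop:lower}
Fix $q\in(0,1)$. In the AON model, consider recovering worst-case labels of a known topology with probability at least $2/3$.
\begin{enumerate}
\item[(a)] Every topology of depth $d$ requires at least $(1-q)^{-d}/3$ traces.
\item[(b)] There is $c=c(q)>0$ such that, for all large $n$, some topology with at most $n$ nodes and depth $\cO(\sqrt{\log n})$ requires $\exp(e^{c\sqrt{\log n}})$ traces.
\end{enumerate}
\end{proposition}

Thus for bounded degree, Theorem~\ref{thm:deg} is optimal up to a factor polynomial in $n$. In Theorem~\ref{thm:aon}, the term $\sqrt{\log n\log\log n}$ is optimal up to the factor $\sqrt{\log\log n}$. In particular, Corollary~\ref{cor:ted} has no AON analogue, even for trees so shallow that $(1-q)^{-d}=n^{o(1)}$.

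To prove Theorem~\ref{thm:aon}, we separate two trees by generating functions that are built recursively. A function that separates two subtrees, when evaluated on all children of their parents, gives two sequences of real numbers. We separate these sequences with a real-valued version of the multiscale argument of~\cite{BVW,OAItime}. This step is expensive, as it raises the discrepancy to a polylogarithmic power. It also applies only at the \emph{first} position where the sequences differ, so it could force the recursion into a large subtree on every level. The key idea is to \emph{mask} the large subtrees, by multiplying by a polynomial in the subtree size that vanishes on them. Each expensive step then shrinks the tree by a large factor, and all other steps are linear and cheap.

Section~\ref{sec:prelims} sets up notation. Section~\ref{sec:ted} treats the TED model, and Section~\ref{sec:aon} proves Theorem~\ref{thm:aon}. Theorem~\ref{thm:deg} and Proposition~\ref{prop:lower} are proved in Section~\ref{sec:further}. Section~\ref{sec:conclusion} lists open questions.

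\section{Preliminaries}\label{sec:prelims}

We write $p=1-q$ and $\ii=\sqrt{-1}$. Logarithms are natural unless a base is shown.

\textbf{Trees.} All trees are rooted and ordered. Since we recurse into subtrees, roots carry labels too; the root of the unknown tree has label $0$. We write $|X|$ for the number of nodes of $X$ including the root, and $X_1,X_2,\ldots$ for the subtrees rooted at the children of the root, from left to right. The \emph{level} of a node is its distance from the root, and the \emph{depth} is the largest level.

\textbf{From testing to reconstruction.} There are at most $8^n$ labeled trees with $n$ non-root nodes. Suppose that for each pair of candidates some test, using $T$ traces, errs with probability at most $16^{-n}$ under either candidate. Run all tests on the same $T$ traces. With probability at least $1-2^{-n}$ the true tree wins all of its tests, and then no other candidate does. In particular, if the trace distributions of any two candidates have total variation distance at least $\varepsilon$, then $\cO(n/\varepsilon^2)$ traces suffice by Hoeffding's inequality.

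\textbf{A family of discs.} For $\lambda>0$ let
\[
\cD(\lambda):=\{s\in\mathbb{C}:|s-\lambda|\le\lambda\}=\{s:|s|^2\le2\lambda\re s\}=\{0\}\cup\{s\ne0:\re(1/s)\ge1/(2\lambda)\}.
\]
These discs increase with $\lambda$, are invariant under conjugation, and satisfy $\cD(\lambda)+\cD(\lambda')=\cD(\lambda+\lambda')$. If $s=p(1-\zeta)$ with $|\zeta|\le1$, then $|e^{-s}-e^{-p}|\le e^{-p}(e^p-1)=1-e^{-p}$. Since $e^{-p}\ge q$, it follows that
\begin{equation}\label{eq:disc}
s\in\cD(p)\quad\Longrightarrow\quad e^{-s}=q+p\omega\ \text{ for some }|\omega|\le1.
\end{equation}

\section{Reconstructing arbitrary trees in the TED model}\label{sec:ted}

A TED deletion removes a matched pair of brackets from the bracket word of a tree. This is not a string deletion channel, because the two brackets disappear together. We remove the dependence by deleting more. The same thinning device appears in~\cite[Lemma~17]{BVW}, where it produces several independent string traces from one.

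\begin{proof}[Proof of Theorem~\ref{thm:ted}]
Traverse $X$ depth first, from left to right. On entering a non-root node write $1$ followed by its label, and on leaving it write $0$. The resulting word $\operatorname{code}(X)\in\{0,1\}^{3n}$ determines $X$, and each non-root node owns three of its positions. Deleting a node in the TED model removes exactly these three positions from the word.

Let $\alpha\in(0,1)$ satisfy $1-(1-\alpha)^3\le p$. Given a trace $Y$, compute $\operatorname{code}(Y)$. Independently for each non-root node of $Y$, keep a random subset of its three symbols: choose each nonempty subset $A$ with probability $\alpha^{|A|}(1-\alpha)^{3-|A|}/p$, and the empty set with the remaining probability.

Now consider the combined effect on $\operatorname{code}(X)$. Different nodes act independently. A node survives with probability $p$, so it keeps a given nonempty set $A$ with probability $\alpha^{|A|}(1-\alpha)^{3-|A|}$. The same formula then holds for $A=\emptyset$. Hence all $3n$ positions are kept independently with probability $\alpha$, and the output is exactly a string trace of $\operatorname{code}(X)$. The choice $\alpha=1-q^{1/3}$ gives $\Tree(n,q)\le\Str(3n,q^{1/3})$. Without labels each node owns two positions, and we get $\Shape(n,q)\le\Str(2n,q^{1/2})$.

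A labeled path is a string, so $\Str(n,q)\le\Tree(n,q)$. Finally, given $x\in\{0,1\}^{n-1}$, form the unlabeled tree with non-root nodes $1,\ldots,n$ in preorder in which $i$ is an ancestor of $j$ exactly when $i<j$ and $x_i=1$. For $i<n$, node $i$ is a leaf exactly when $x_i=0$, so the tree determines $x$. TED deletions preserve preorder and ancestry among the survivors. A trace of this tree is therefore obtained by applying the same rule to a trace of $x$, with a final node appended with probability $p$. Thus $\Str(n-1,q)\le\Shape(n,q)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ted}]
The main theorem of~\cite{OAItime} gives, for each fixed rational retention probability, an algorithm that recovers any string of known length $m$ with probability at least $2/3$, using $\exp(\cO((\log m)^3(1+\log\log m)^6))$ traces and bit operations. Apply it to the simulation above with $\alpha=p/3$, which needs only coins of fixed rational bias. Repeat $\cO(\log n)$ times and output the most frequent answer. By~\cite{OAIlower}, $\Str(m,q)\ge m^{\Omega(\log\log m)}$ for every fixed $q\in(0,1)$, and Theorem~\ref{thm:ted} transfers this bound to unlabeled trees.
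\end{proof}

\section{Reconstructing arbitrary trees in the AON model}\label{sec:aon}

We first define a class of generating functions that is closed under products and is controlled by the trace distribution. We then prove a separation result for real sequences, and use it to show that the class separates any two trees.

\subsection{Generating functions for trees}

Let $v=(v_1,\ldots,v_w)$, with $w\ge1$, be a tuple of nodes of a tree $X$. Repetitions and the root are allowed. Let $U(v)$ be the union of the paths from the root to these nodes. The \emph{type} $\tau(v)$ is the isomorphism class of the ordered labeled tree $U(v)$ together with the positions of $v_1,\ldots,v_w$ in it. A node with $c\ge0$ children in $U(v)$ has $c+1$ \emph{gaps}: before, between, and after these children. The \emph{length} $|g|$ of a gap is the number of children of that node in $X$ that lie in the gap.

Assign to each type $\tau$ a coefficient $c_\tau\in\mathbb{C}$ with $|c_\tau|\le1$, and to each gap $g$ of $\tau$ a \emph{rate} $s_{\tau,g}\in\cD(w)$. We call
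\begin{equation}\label{eq:basic}
S(X)=\sum_{v=(v_1,\ldots,v_w)}c_{\tau(v)}\prod_{g}e^{-s_{\tau(v),g}|g|}
\end{equation}
a \emph{basic function of width $w$}. Let $\cS_w$ be the convex hull of the basic functions of width $w$.

Every $S\in\cS_w$ satisfies $|S(X)|\le|X|^w$. The class $\cS_w$ is closed under conjugation and under linear combinations whose coefficients have total modulus at most $1$. In particular it is closed under taking real and imaginary parts. Requiring $v_{w+1}$ to be the root shows that $\cS_w\subseteq\cS_{w+1}$. The constant $1$, the root label, and the size $|X|$ all belong to $\cS_1$.

\begin{lemma}\label{lem:closure}
\begin{enumerate}
\item[(a)] If $S\in\cS_w$ and $S'\in\cS_{w'}$, then $SS'\in\cS_{w+w'}$.
\item[(b)] If $S_t\in\cS_{w_t}$ and $s_t\in\cD(1)$ for $t=1,\ldots,h$, then the function
\[
X\longmapsto\sum_{0=i_0<i_1<\cdots<i_h}\ \prod_{t=1}^hS_t(X_{i_t})\,e^{-s_t(i_t-i_{t-1})}
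\]
belongs to $\cS_{w_1+\cdots+w_h}$.
\item[(c)] If $S\in\cS_w$ and $j\ge0$ is an integer, then $X\mapsto\sum_i i^jS(X_i)$ belongs to $\cS_{w+j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By multilinearity we may assume that the given functions are basic.

(a) The product is a sum over concatenated tuples $(v,v')$, and $\tau(v,v')$ determines $\tau(v)$ and $\tau(v')$. Each gap of $U(v)$ or $U(v')$ consists of some gaps and some nodes of $U(v,v')$, in a way that is also determined by $\tau(v,v')$. The nodes contribute a factor of modulus at most $1$, which we absorb into the coefficient. Each gap of $U(v,v')$ lies in at most one gap of $U(v)$ and at most one gap of $U(v')$, so its total rate is in $\cD(w)+\cD(w')=\cD(w+w')$.

(b) Split a tuple into blocks of lengths $w_1,\ldots,w_h$. Give coefficient zero to a type unless its root has exactly $h$ children and block $t$ lies in the subtree of the $t$th child, for every $t$. In that subtree use the coefficient and rates of $S_t$. Give the gaps of the root the rates $s_1,\ldots,s_h,0$, and multiply the coefficient by $e^{-s_1-\cdots-s_h}$.

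(c) Require the first $w$ nodes to lie in a single subtree $X_i$, and use the coefficient and rates of $S$ there. Require each of the other $j$ nodes to be a child of the root that is not to the right of the $i$th child. There are $i^j$ choices for them. Give all other gaps rate $0$.
\end{proof}

Functions with rates in $\cD(p)$ have bounded unbiased estimators. Analytic continuation then controls the whole class.

\begin{lemma}\label{lem:transfer}
Let $X$ and $X'$ have at most $N$ nodes and depth at most $d$, and let $\varepsilon$ be the total variation distance between their AON trace distributions. Then every $S\in\cS_w$ satisfies
\[
|S(X)-S(X')|\le2N^w\bigl(p^{-wd}\varepsilon\bigr)^{p/w}.
\]
\end{lemma}

\begin{proof}
We may assume that $S$ is basic. Suppose first that all rates lie in $\cD(p)$. By~\eqref{eq:disc} we can write $e^{-s_{\tau,g}}=q+p\omega_{\tau,g}$ with $|\omega_{\tau,g}|\le1$. For a trace $Y$ put
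\[
\widehat S(Y)=\sum_{v}c_{\tau(v)}\,p^{-(|U(v)|-1)}\prod_g\omega_{\tau(v),g}^{|g|},
\]
where tuples and gap lengths are taken in $Y$. A tuple $v$ of $X$ survives with probability $p^{|U(v)|-1}$, and it then keeps its type. Conditionally on survival, its gap lengths in $Y$ are independent with laws $\Bin(|g|,p)$. Hence $\E\widehat S(Y)=S(X)$. Since $|U(v)|-1\le wd$, we have $|\widehat S|\le N^wp^{-wd}$, and so
\begin{equation}\label{eq:observable}
|S(X)-S(X')|\le2N^wp^{-wd}\varepsilon.
\end{equation}

Now allow rates in $\cD(w)$. For $\re z>0$, define $S_z$ by replacing every nonzero rate $s$ in~\eqref{eq:basic} with
\[
s(z)=\left(\frac1s-\frac1{2w}+z\right)^{-1}.
\]
Then $\re(1/s(z))\ge\re z>0$. Therefore $f(z)=(S_z(X)-S_z(X'))/(2N^w)$ is analytic and bounded by $1$ on the half-plane $\re z>0$. On the line $\re z=1/(2p)$ all rates lie in $\cD(p)$, so $|f|\le p^{-wd}\varepsilon$ there by~\eqref{eq:observable}. Hadamard's three-lines theorem gives $|f(1/(2w))|\le(p^{-wd}\varepsilon)^{p/w}$, and $S_{1/(2w)}=S$.
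\end{proof}

\subsection{Separating real sequences}

Fix an integer $N\ge4$ and set
\[
L=\lceil\log_2\log_2N\rceil,\qquad D=4^L,\qquad P=24\,(1.5\cdot10^6)^L.
\]
Then $D\le P\le24(2\log_2N)^{21}$. By a \emph{moment} we mean a function on $[-1,1]^N$ of the form
\[
M(x)=\sum_{0=i_0<i_1<\cdots<i_h\le N}\ \prod_{t=1}^hx_{i_t}^{e_t}\,e^{-s_t(i_t-i_{t-1})},
\]
where the $e_t$ are positive integers with sum at most $D$, and $s_t\in\cD(1)$.

\begin{lemma}\label{lem:seq}
Let $x,y\in[-1,1]^N$ satisfy $x_i=y_i$ for all $i<m$. Then some moment $M$ satisfies
\[
|M(x)-M(y)|\ge\bigl(|x_m-y_m|/N^2\bigr)^P.
\]
\end{lemma}

The multiscale strategy behind this lemma is due to~\cite{BVW}. We use it in the form developed in~\cite{OAItime} (see also~\cite{OAIanchor}), which has sums indexed by their last position, a Gaussian window, balanced products of at most four Fourier sums, and a chain of frequency pairs. The separation theorems of those papers are stated for binary strings. We need real entries and an arbitrarily small first discrepancy, so we give a full proof. We do not optimize constants.

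For a function $\Phi$ of a sequence, write $\Delta\Phi=\Phi(x)-\Phi(y)$. For $0\le\ell\le L$ put
\[
B=N^D,\qquad\kappa=\frac1{24\cdot5^L},\qquad\lambda_\ell=5^{\ell-L},\qquad\rho_\ell=\kappa\,2^{-2^\ell}.
\]
A \emph{feature of rank $\ell$} is a family of functions $u=(u_1,\ldots,u_N)$ of the form
\[
u_i(x)=\sum_{1\le i_1<\cdots<i_h=i}\ \prod_{t=1}^hx_{i_t}^{e_t}\prod_{t=2}^he^{-s_t(i_t-i_{t-1})},
\]
where the $e_t$ are positive integers with sum at most $4^\ell$, and $s_t\in\cD(\lambda_\ell)$. The conjugate of a feature is a feature of the same rank. We have $\sum_i|u_i|\le B$ on $[-1,1]^N$, and $\Delta u_i=0$ for $i<m$. Define
\[
H_u(s)=\sum_{i=m}^N\Delta u_i\,e^{-s(i-m)},\qquad
E_\ell=\sup\bigl\{|H_u(s)|:u\text{ of rank }\ell,\ \re s=\rho_\ell,\ |\im s|\le21\rho_\ell\bigr\}.
\]

\begin{lemma}\label{lem:step}
For $0\le\ell<L$ we have $E_\ell\le B^5E_{\ell+1}^{\,c_0}$, where $c_0=1/300000$.
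\end{lemma}

\begin{proof}
Since $E_\ell\le2B$, we may assume that $E_{\ell+1}<1$. It suffices to show that $E_\ell\le B^5e^{-a/25000}$ for every $a>0$ with $E_{\ell+1}\le e^{-12a}$. Write $\rho=\rho_\ell$ and $\sigma=\rho_{\ell+1}$. Then $\rho^2=\kappa\sigma$, and $\rho/\sigma=2^{2^\ell}$ is an integer in $[2,N)$. Fix a feature $u$ of rank $\ell$ and put
\[
R=\frac{\sqrt a}{\sigma},\qquad W(t)=e^{-t^2/(2R^2)},\qquad F(\theta)=\sum_{j=1}^Nu_j\,W(j-m)\,e^{-\ii\theta(j-m)}.
\]
Let $F_x(\theta)$ and $F_y(\theta)$ be the values of $F(\theta)$ at $x$ and $y$. Both have modulus at most $B$.

\textbf{Step 1: balanced products.} Give $F(\theta)$ the frequency $\theta$ and $\overline{F(\theta)}$ the frequency $-\theta$. A product of $r\in\{1,2,3,4\}$ such factors is \emph{balanced} if its frequencies $\theta_1,\ldots,\theta_r$ lie in $[-\rho,\rho]$ and $|\sum_l\theta_l|\le\sigma$. We claim that every balanced product $\Pi$ satisfies
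\begin{equation}\label{eq:balanced}
|\Delta\Pi|\le\beta:=B^4e^{-2a}.
\end{equation}

Expand $\Pi$. A term chooses one set of indices for each factor. List the union of these sets as $i_1<\cdots<i_h$, and record which sets contain each $i_t$. This record is a word of length at most $4^{\ell+1}\le D$ over at most $15$ letters, so there are at most $16^D\le B^2$ records. For a fixed record, $(i_1,\ldots,i_h)$ ranges over all increasing tuples, of which there are at most $B$.

Fix a record. Number the factors so that the largest elements of their index sets satisfy $j_1\le\cdots\le j_r=i_h$. For a standard normal variable $Z$ and any real $\gamma$,
\[
W(t)=e^{\gamma^2R^2/2}\,\E\bigl[e^{\ii\gamma RZ}e^{-(\gamma+\ii Z/R)t}\bigr].
\]
Apply this to the $l$th factor with independent variables $Z_l$, taking $\gamma_l=-\sigma$ for $l<r$ and $\gamma_r=r\sigma$. The prefactors multiply to at most $e^{19a/2}\le e^{10a}$. With $\zeta_l=\gamma_l+\ii(\theta_l+Z_l/R)$ we have
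\[
\sum_{l=1}^r\zeta_l(j_l-m)=s\,(j_r-m)+\sum_{l=1}^{r-1}s'_l\,(j_{l+1}-j_l),\qquad s=\sum_{l=1}^r\zeta_l,\quad s'_l=-(\zeta_1+\cdots+\zeta_l).
\]
Here $\re s=\sigma$ and $\re s'_l=l\sigma$. Terms with $j_r<m$ take the same value at $x$ and $y$. In all other terms every exponential has modulus at most $1$. Thus, for any values of the $Z_l$, the sum inside the expectation has discrepancy at most $2B$.

Outside an event of probability at most $8e^{-12a}$, we have $|Z_l|\le5\sqrt a$ for all $l$. Then $|\im s|\le21\sigma$ and $|s'_l|\le l(\rho+6\sigma)\le4l\rho$. As $l\le3$, this gives $|s'_l|^2\le48\kappa\re s'_l$, so $s'_l\in\cD(24\kappa)=\cD(\lambda_0)$. Each difference $i_t-i_{t-1}$ receives at most one rate from each factor and at most one rate $s'_l$. Its total rate is therefore in $\cD(4\lambda_\ell+\lambda_0)\subseteq\cD(\lambda_{\ell+1})$. So, up to a phase, the discrepancy inside the expectation equals $H_{u'}(s)$ for a feature $u'$ of rank $\ell+1$, and its modulus is at most $E_{\ell+1}\le e^{-12a}$. Summing over records,
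\[
|\Delta\Pi|\le B^2e^{10a}(1+16B)e^{-12a}\le B^4e^{-2a},
\]
where we used $B\ge256$. This proves~\eqref{eq:balanced}.

\textbf{Step 2: many frequencies have small discrepancy.} Let $\eta=e^{-a/4}$. We claim that
\begin{equation}\label{eq:many}
|\Delta F(\theta)|\le2B^4\eta\quad\text{on a subset of $[-\rho,\rho]$ of measure at least $\rho/2$.}
\end{equation}
Call $\theta\in[-\rho,\rho]$ \emph{weak} if $|F_y(\theta)|<\eta$. The product $|F(\theta)|^2$ is balanced, so a weak $\theta$ satisfies $|F_x(\theta)|^2\le\eta^2+\beta$. Hence $|\Delta F(\theta)|\le2\eta+\sqrt\beta\le2B^4\eta$. This proves~\eqref{eq:many} if the weak frequencies have measure at least $\rho/2$.

Suppose that they have measure less than $\rho/2$. Then for each $t\in[0,\rho]$ we can choose $b_t\in[-\rho,0]$ such that neither $b_t$ nor $b_t+t$ is weak. Put
\[
V_t=\frac{F_x(b_t+t)\,\overline{F_x(b_t)}}{F_y(b_t+t)\,\overline{F_y(b_t)}}.
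\]
Applying~\eqref{eq:balanced} to products of two, three, and four factors gives, whenever $|t-t'|\le\sigma$,
\[
|V_0-1|\le\frac{\beta}{\eta^2},\qquad|F_x(t)\overline{V_t}-F_y(t)|\le\frac{\beta}{\eta^2},\qquad|V_t\overline{V_{t'}}-1|\le\frac{\beta}{\eta^4}.
\]
Expanding the squares shows that $|V_0-1|^2$ and $|V_t-V_{t'}|^2$ are at most $4\beta/\eta^4$. Any $t\in[0,\rho]$ is reached from $0$ in fewer than $N$ steps of length at most $\sigma$, so $|V_t-1|\le2N\sqrt\beta/\eta^2$. Therefore, for all $t\in[0,\rho]$,
\[
|\Delta F(t)|\le B\,|V_t-1|+\beta/\eta^2\le2NB^3e^{-a/2}+B^4e^{-3a/2}\le2B^4\eta.
\]
This proves~\eqref{eq:many} in the second case.

\textbf{Step 3: moving into the half-plane.} The function
\[
G(s)=\sum_{j=0}^{N-m}\Delta u_{m+j}\,W(j)\,e^{-sj}
\]
is entire, is bounded by $2B$ on $\re s\ge0$, and satisfies $G(\ii\theta)=\Delta F(\theta)$. Let $\rho/2\le\re s\le3\rho/2$ and $|\im s|\le21\rho$. For $|\theta|\le\rho$, the Poisson kernel $\re s/(\pi|s-\ii\theta|^2)$ is at least $1/(3100\rho)$. The set in~\eqref{eq:many} thus has harmonic measure at least $1/6200$ at $s$. Since $\log(|G|/(2B^4))$ is subharmonic and nonpositive on the half-plane,
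\begin{equation}\label{eq:box}
|G(s)|\le2B^4\eta^{1/6200}\le2B^4e^{-a/25000}.
\end{equation}

\textbf{Step 4: removing the window.} Let $\re s=\rho$ and $|\im s|\le21\rho$. Tilting the normal density gives
\[
\E\bigl[G(s-Z/R)\,\mathbf 1\{|Z|\le\rho R/2\}\bigr]=\sum_{j=0}^{N-m}\Delta u_{m+j}\,e^{-sj}\,\p\bigl(|Z+j/R|\le\rho R/2\bigr).
\]
The left side is bounded by~\eqref{eq:box}. If $j\le\rho R^2/4$, the probability on the right is at least $1-2e^{-\rho^2R^2/32}$. For larger $j$ we have $|e^{-sj}|\le e^{-\rho^2R^2/4}$. As $\rho^2R^2\ge4a$, the right side differs from $H_u(s)$ by at most $4Be^{-a/8}$. Hence $|H_u(s)|\le B^5e^{-a/25000}$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:seq}]
Let $\varepsilon$ be the maximum of $|\Delta M|$ over all moments, which is attained by compactness. We have $\rho_L\le\kappa/N\le1/480$. If $\re s=\rho_L$ and $|\im s|\le21\rho_L$, then $|s|^2\le442\rho_L^2\le2\rho_L$, so $s\in\cD(1)$. For $u$ of rank $L$ it follows that $H_u(s)=e^{sm}\Delta M$ for a moment $M$. Thus $E_L\le2\varepsilon$, and Lemma~\ref{lem:step} yields $E_0\le B^6(2\varepsilon)^{c_0^L}$.

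The polynomial $f(z)=\sum_{j=0}^{N-m}(x_{m+j}-y_{m+j})z^j$ is bounded by $2N$ on the unit disc. Since $u_i=x_i$ is a feature of rank $0$, we have $|f|\le E_0$ on an arc occupying a fraction $21\rho_0/\pi\ge\kappa$ of the circle $|z|=e^{-\rho_0}$. Now $6D\kappa\le1/4$ and $\kappa c_0^L=1/P$. By Jensen's inequality for $\log|f|$,
\[
|x_m-y_m|=|f(0)|\le2NE_0^\kappa\le2N^{5/4}(2\varepsilon)^{1/P}\le N^2\varepsilon^{1/P}.\qedhere
\]
\end{proof}

\subsection{Separating trees by masking large subtrees}

Keep $N$, $D$, and $P$ as above. For a positive integer $Q$, call two trees $X,X'$ \emph{$Q$-separated} if $|S(X)-S(X')|\ge N^{-Q}$ for some $S\in\cS_Q$. This property is preserved when $Q$ increases.

We will use Lemma~\ref{lem:seq} through the following observation. Let $S\in\cS_w$ be real-valued and bounded by $1$ on trees with at most $N$ nodes. For such a tree $X$, pad $(S(X_1),S(X_2),\ldots)$ with zeros to length $N$. By Lemma~\ref{lem:closure}(a) and (b),
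\begin{equation}\label{eq:lift}
\text{each moment of this sequence is given by a function of $X$ in }\cS_{Dw}.
\end{equation}

\begin{lemma}\label{lem:sep}
Let $X\ne X'$ be trees of depth at most $d$ with $|X|=|X'|\le N$, and let $K\ge2$ be an integer. Then $X$ and $X'$ are $Q$-separated for some
\[
Q\le(2P)^r\,(3P+2K\log_2N),\qquad\text{where}\quad r=\min\{d,\log_KN\}.
\]
\end{lemma}

\begin{proof}
We distinguish four cases.

\textbf{Case 0: the root labels differ, or the sequences $(|X_i|)_i$ and $(|X'_i|)_i$ differ.} If the labels differ, the trees are $1$-separated. Otherwise apply Lemma~\ref{lem:seq} to the padded sequences $(|X_i|/N)_i$ and $(|X'_i|/N)_i$. Their first discrepancy is at least $1/N$. By~\eqref{eq:lift}, the trees are $3P$-separated.

In the remaining cases the two roots have the same degree, and $|X_i|=|X'_i|$ for every $i$. The set $I=\{i:X_i\ne X'_i\}$ is nonempty. Call $i$ \emph{heavy} if $|X_i|>|X|/K$, and \emph{light} otherwise. There are fewer than $K$ heavy indices. In each case we choose some $m\in I$. We then suppose that $S\in\cS_Q$ shows $X_m$ and $X'_m$ to be $Q$-separated, and use it to separate $X$ and $X'$.

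\textbf{Case 1: $I=\{m\}$.} The function $\sum_iS(X_i)$ lies in $\cS_Q$ by Lemma~\ref{lem:closure}(c), and only its $m$th term differs between $X$ and $X'$. So $X$ and $X'$ are $Q$-separated.

\textbf{Case 2: $|I|\ge2$, and every index in $I$ is heavy.} Choose $m\in I$ with $|X_m|$ minimal, so that $|X_m|\le|X|/2$. Consider
\[
\sum_iS(X_i)\prod_{j\in I\setminus\{m\}}\frac{i-j}{2N}.
\]
The product is a polynomial in $i$ of degree less than $K$, and its coefficients have total modulus at most $1$. By Lemma~\ref{lem:closure}(c) this function lies in $\cS_{Q+K}$. Only its $m$th term differs between $X$ and $X'$, and the difference is at least $N^{-Q}(2N)^{-K}$ in modulus. So $X$ and $X'$ are $(Q+2K)$-separated.

\textbf{Case 3: $|I|\ge2$, and $I$ contains a light index.} Let $m$ be the first light index in $I$, so that $|X_m|\le|X|/K$. Replace $S$ by its real or imaginary part, losing at most a factor of $2$ in its discrepancy. Define the masked function
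\[
S^*(Y)=N^{-Q}S(Y)\prod_{i\text{ heavy}}\frac{|Y|-|X_i|}{2N},
\]
where the numbers $|X_i|$ are treated as constants. Each factor of the product lies in $\cS_1$, so $S^*\in\cS_{Q+K}$ by Lemma~\ref{lem:closure}(a). Moreover $|S^*(Y)|\le1$ whenever $|Y|\le N$.

Let $x_i=S^*(X_i)$ and $y_i=S^*(X'_i)$, padded with zeros. If $i$ is heavy, then $x_i=y_i=0$. If $i<m$ is light, then $X_i=X'_i$. Hence $x$ and $y$ agree before position $m$. The integer $|X_m|$ differs from every heavy size, so
\[
|x_m-y_m|\ge\tfrac12N^{-2Q}(2N)^{-(K-1)}\ge N^{-2Q-2K}.
\]
Lemma~\ref{lem:seq} and~\eqref{eq:lift} give a function in $\cS_{D(Q+K)}$ whose values at $X$ and $X'$ differ by at least $N^{-P(2Q+2K+2)}$. So $X$ and $X'$ are $2P(Q+2K)$-separated.

Now start from $(X,X')$ and repeatedly pass to the chosen pair $(X_m,X'_m)$. Each pair consists of distinct trees of equal size, so we reach Case~0 after at most $d$ moves. Cases~2 and~3 at least halve the size, so together they occur at most $\log_2N$ times. Case~3 divides the size by at least $K$, so it occurs at most $r$ times. Going back up, the parameter starts at $3P$. It is unchanged in Case~1, grows by $2K$ in Case~2, and grows by $2K$ and is then multiplied by $2P$ in Case~3. This gives the stated bound.
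\end{proof}

\subsection{Finishing the proof of Theorem~\ref{thm:aon}}

\begin{proof}[Proof of Theorem~\ref{thm:aon}]
Put $N=n+1$. Let $X\ne X'$ be two candidates, and let $\varepsilon$ be the total variation distance between their trace distributions. With $Q$ from Lemma~\ref{lem:sep}, Lemma~\ref{lem:transfer} gives
\[
N^{-Q}\le2N^Q\bigl(p^{-Qd}\varepsilon\bigr)^{p/Q}.
\]
Consequently
\[
\log\frac1\varepsilon\le Qd\log\frac1p+\frac Qp\log\bigl(2N^{2Q}\bigr)\le\frac{4d\,Q^2\log N}{p}.
\]
Recall that $\log P=\cO(\log\log N)$. The choice $K=\lceil e^{\sqrt{\log N\log\log N}}\rceil$ gives $r\le\sqrt{\log N/\log\log N}$, and so $Q\le e^{\cO(\sqrt{\log n\log\log n})}$. The choice $K=2$, together with $r\le d$, gives $Q\le(\log n)^{\cO(d)}$. All implied constants are absolute. By the testing argument of Section~\ref{sec:prelims}, $\exp(d\Lambda/p)$ traces suffice once $C$ is large enough.
\end{proof}

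\section{Small degrees and lower bounds in the AON model}\label{sec:further}

\subsection{Trees with small degrees}

As in~\cite{BR}, we describe a node by the positions of its ancestors among their siblings. The argument there inverts the channel on every level. We invert it on only logarithmically many levels, chosen by the partial identification idea of Wigderson and Yehudayoff~\cite{WY}.

\begin{proof}[Proof of Theorem~\ref{thm:deg}]
The \emph{address} of a node on level $\ell$ is the vector $t\in\{0,\ldots,k-1\}^\ell$ whose entry $t_c$ counts the left siblings of its ancestor on level $c$ (the node itself when $c=\ell$). Let $a_X(t)$ be $1$ plus the label of the node of $X$ with address $t$, and $0$ if there is no such node. For candidates $X\ne X'$, choose a level $\ell\le d$ on which $f=a_X-a_{X'}$ is not identically zero.

Let $A$ be the support of $f$ on this level, so $|A|\le2n$. While $|A|>1$, perform the following round. In round $j$, choose a coordinate $c_j$ that takes $b_j\ge2$ values on $A$, choose its least frequent value, and discard from $A$ the addresses with any other value. Let $\phi_j$ be the polynomial of degree $b_j-1$ that equals $1$ at the chosen value and $0$ at the other $b_j-1$ values. The coordinates $c_j$ are distinct, and $\prod_jb_j\le2n$. If $t^*$ is the address that remains, then
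\begin{equation}\label{eq:isolate}
\Bigl|\sum_tf(t)\prod_j\phi_j(t_{c_j})\Bigr|=|f(t^*)|\ge1.
\end{equation}

Fix $j$ and write $g=b_j-1$. The denominator in Lagrange's formula for $\phi_j$ has modulus at least $g!/2^g$. Hence $|\phi_j|\le(2k)^g/g!\le(2ek/g)^g$ on $\{0,\ldots,k-1\}$. Write $\phi_j(t)=\sum_{i=0}^g\alpha_i\binom ti$. The $\alpha_i$ are forward differences at $0$, so $|\alpha_i|\le2^i(2ek/g)^g$. The polynomial $\psi_j(t)=\sum_{i=0}^g\alpha_ip^{-i}\binom ti$ therefore satisfies, for integers $0\le t<k$,
\[
\E\,\psi_j(\Bin(t,p))=\phi_j(t),\qquad|\psi_j(t)|\le\left(\frac{2ek}{pg}\right)^{2g}.
\]
The logarithm of this bound is at most $4k/p$. If $b_j\le\sqrt k$, it is also at most $2\sqrt k\log(2ek/p)$. In both ranges of $b_j$ it is thus at most $C'k\log b_j/\log k$, where $C'$ depends only on $q$. It follows that $\prod_j|\psi_j(t_{c_j})|\le M:=\exp(C'k\log_k(2n))$.

For a trace $Y$ of $X$, put $Z=p^{-\ell}\sum_ta_Y(t)\prod_j\psi_j(t_{c_j})$, summing over addresses of length $\ell$. A node with address $t$ survives with probability $p^\ell$. Given that it survives, the entries of its new address are independent with laws $\Bin(t_c,p)$. Thus $\E Z=\sum_ta_X(t)\prod_j\phi_j(t_{c_j})$, and by~\eqref{eq:isolate} the means under $X$ and $X'$ differ by at least $1$. The number of nodes on level $\ell$ of $Y$ is at most $n$ and has mean at most $np^\ell$. Hence $\E Z^2\le4M^2n^2p^{-\ell}$ under either candidate.

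By Chebyshev's inequality, an average of $\cO(M^2n^2p^{-d})$ copies of $Z$ identifies the correct candidate with probability at least $2/3$. A majority vote over $\cO(n)$ such averages errs with probability at most $16^{-n}$. The theorem follows from Section~\ref{sec:prelims}, since $k\log_kn\ge\log n$.
\end{proof}

\subsection{Lower bounds}

Part (b) of Proposition~\ref{prop:lower} iterates the phenomenon behind the lower bounds for mean-based algorithms~\cite{DOS,NP}: two strings can have nearly identical first-order trace statistics.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
If two trace distributions are at total variation distance $\varepsilon$, then distinguishing them with probability $2/3$ takes at least $1/(3\varepsilon)$ traces. Two labelings that differ only at one node on level $d$ have $\varepsilon\le p^d$. This proves (a).

For (b), let $j$ be large in terms of $q$, and put $J=j^3$, $M=J^3$, and $k=J+2jM\le j^{11}$. Write $\|\cdot\|$ for the $\ell^1$ norm of a signed measure or of the coefficients of a polynomial. Since $(J^j+1)^j<2^J$, two distinct subsets of $\{0,\ldots,J-1\}$ have equal power sums of orders $0,\ldots,j-1$. Hence some nonzero polynomial of degree less than $J$ with coefficients in $\{-2,0,2\}$ factors as $(1-z)^jg(z)$. Division by $1-z$ takes partial sums, so $\|g\|\le2J^{j+1}$. Choose distinct $x,x'\in\{-1,1\}^k$ with
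\[
\sum_{i=1}^k(x_i-x'_i)z^{i-1}=z^{jM}(1-z)^jg(z).
\]
Put $u=q+p\omega$ and $v=q+p\omega'$, viewed as polynomials in $\omega$ and $\omega'$. Then $\|u\|=\|v\|=1$. The binomial distribution is unimodal with largest atom $\cO(M^{-1/2})$, so $\|(v-u)(uv)^M\|\le2\|(1-u)u^M\|\le C_qM^{-1/2}$. Homogenizing the last display gives, for large $j$,
\begin{equation}\label{eq:first}
\Bigl\|\sum_{i=1}^k(x_i-x'_i)u^{i-1}v^{k-i}\Bigr\|\le\bigl(C_qM^{-1/2}\bigr)^j\cdot2J^{j+1}\le2^{-j}.
\end{equation}

Suppose that $A_+\ne A_-$ are labelings of one topology whose trace distributions are at distance $\varepsilon\le2^{-j}$. Write these distributions as $\mu\pm\nu$, so that $\|\mu\|=1$ and $\|\nu\|=\varepsilon$. Let $X$ have a root labeled $0$ with $k$ children, where $X_i$ is $A_+$ or $A_-$ according to the sign of $x_i$. Define $X'$ from $x'$ in the same way. A trace of $X$ is the list of traces of its surviving subtrees, so its distribution is
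\[
\sum_{I\subseteq\{1,\ldots,k\}}p^{|I|}q^{k-|I|}\bigotimes_{i\in I}(\mu+x_i\nu).
\]
Expand in $\nu$. The terms of order zero are the same for $X$ and $X'$. In the difference of the two distributions, the coefficient of $\mu^{\otimes l}\otimes\nu\otimes\mu^{\otimes l'}$ is $p$ times the coefficient of $\omega^l(\omega')^{l'}$ in the polynomial of~\eqref{eq:first}. Since $k\varepsilon\le1$, the terms of higher order have total norm at most $(k\varepsilon)^2$ in each distribution. The new distance is therefore at most
\[
2^{-j}\varepsilon+(k\varepsilon)^2\le(1+j^{22})4^{-j}\le2^{-\lceil3j/2\rceil}.
\]

Fix a large constant $j_0$. Start with two labelings of a path of constant length that differ only at the last node and are at distance at most $2^{-j_0}$. Apply the construction $h$ times, with $j_{t+1}=\lceil3j_t/2\rceil$. The result is a pair of distinct labelings of a topology with depth $h+\cO(1)$ and at most $\cO(1)\prod_{t<h}(1+j_t^{11})=e^{\cO(h^2)}$ nodes. Their distance is at most $2^{-(3/2)^h}$. Taking $h$ to be a small constant multiple of $\sqrt{\log n}$ proves (b).
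\end{proof}

\section{Conclusion}\label{sec:conclusion}

In the TED model, reconstructing an arbitrary ordered tree is equivalent to reconstructing a string, up to a constant factor in the length and a change in the deletion probability. In the AON model with fixed $q$, the logarithm of the sample complexity lies between $\Omega(d)$ and $d\,n^{o(1)}$, whatever the degrees. For bounded degree it equals $d\log\frac1{1-q}+\cO(\log n)$.

Three questions remain. First, can the factor $\sqrt{\log\log n}$ between Theorem~\ref{thm:aon} and Proposition~\ref{prop:lower}(b) be removed? Second, can Theorem~\ref{thm:aon} be attained in time polynomial in the number of traces? The moment relaxation of~\cite{OAItime} is a natural starting point. Third, does $\Tree(n,q)\le\Str(\cO(n),q)$ hold, with the same deletion probability on both sides?

\end{document}
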